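# A Short Stability Proof for Geometric Surface-Based Tracking Control of a Quadrotor UAV

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the stability results of Ramp and Papadopoulos on surface-based quadrotor control on SE(3). One elementary estimate is applied to both the attitude and the position loop, and the two outcomes are joined in a single Lyapunov function. No matrix inequality and no separate argument for large attitude errors is needed. Exponential stability follows for initial attitude errors below 180° under the original bound on the initial angular velocity error, whatever the size of the position and velocity errors. The position gains may be any positive numbers. One inequality between the attitude gains remains, for one of the two attitude error functions, and it is shown to be necessary. As in the original analysis, the model is exact and free of disturbances and saturation, the commanded acceleration is bounded, and the commanded attitude is assumed to stay well defined.

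## I. Introduction

A quadrotor produces thrust along a single body axis, so it must turn in order to accelerate in a new direction. Its tracking controllers usually have a position loop, which requests a force, and an attitude loop, which points the vehicle along that force. The force error then scales with the product of the attitude error and the requested force, and the latter grows with the position error. Bounding this product is the main difficulty in a stability proof.

Existing treatments include geometric Lyapunov analyses [2], [3], cascade arguments [4], [5], integral input-to-state stability [6], and control laws designed to admit a composite Lyapunov function [7]. Two recent analyses are closest to the present one. Serry, Chang and Liu [8] obtain exponential bounds for the controller of [2] with any positive gains and no bound on the initial position error. Lopez [9] uses sliding variables in both loops of a quaternion-based controller.

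This note concerns the surface-based controllers of Ramp and Papadopoulos [1]. Their main result is a region of exponential stability that does not depend on the position and velocity errors (Proposition 4 of [1]). It is accompanied by almost global results for the attitude mode and the position mode (Propositions 3 and 5 of [1]). The contributions here are: (a) All three results are proved, under the standing assumptions of [1], from one estimate used twice and a three-line computation for the coupling. (b) The gain conditions that couple the two loops are removed, and the exponential attractiveness in [1] becomes exponential stability.

Several ingredients are borrowed. The attitude energy is that of [1]–[3]. Adding a squared surface variable to an energy is a classical device for Liénard equations. The exponential weight that joins the loops is a multiplicative form of the logarithmic rescaling used for bilinear systems [10], and the underlying principle is familiar from cascade theory [11]. What is offered is their combination into a short proof.

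## II. Quadrotor Kinetics Model

The vehicle has mass $m$, inertia matrix $\mathbf J$, position $\mathbf x$, velocity $\mathbf v$, attitude $\mathbf R\in\mathrm{SO}(3)$ and body angular velocity $\boldsymbol\omega$. The inputs are the total thrust $f\in\mathbb R$ and the moment $\mathbf u\in\mathbb R^3$. With $\mathbf E_3=\mathbf e_3=[0;0;1]$ and $S(\mathbf r)\mathbf y=\mathbf r\times\mathbf y$, the motion obeys

$$\dot{\mathbf x}=\mathbf v,\qquad m\dot{\mathbf v}=-mg\mathbf E_3+f\mathbf R\mathbf e_3,\tag{1}$$

$$\mathbf J\dot{\boldsymbol\omega}=\mathbf u-\boldsymbol\omega\times\mathbf J\boldsymbol\omega,\qquad \dot{\mathbf R}=\mathbf RS(\boldsymbol\omega).\tag{2}$$

As in the propositions of [1], the parameters are known, there are no disturbances, and the inputs are unconstrained. All commands are smooth on $[0,\infty)$, and all gains are positive.

## III. Quadrotor Tracking Controls

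The two flight modes of [1] are recalled in turn. Propositions 3–5 are numbered to match the results of [1] that they imply. The auxiliary Propositions 1 and 2 are stated and proved in Appendix A.

### A. Attitude Control Mode (ACM)

*1) Attitude tracking errors:* For a command with $\dot{\mathbf R}_d=\mathbf R_dS(\boldsymbol\omega_d)$, let $\mathbf Q=\mathbf R_d^T\mathbf R$. Either the first set of errors [2],

$$\Psi=\tfrac12\operatorname{tr}[\mathbf I-\mathbf Q],\qquad \mathbf e_R=\tfrac12S^{-1}(\mathbf Q-\mathbf Q^T),\tag{3}$$

or the second set [3],

$$\Psi=2-\sqrt{1+\operatorname{tr}\mathbf Q},\qquad \mathbf e_R=\frac{S^{-1}(\mathbf Q-\mathbf Q^T)}{2\sqrt{1+\operatorname{tr}\mathbf Q}},\tag{4}$$

may be used. For both, $\Psi<2$ means that $\mathbf Q$ is a rotation by less than 180°. The angular velocity error is

$$\mathbf e_\omega=\boldsymbol\omega-\mathbf Q^T\boldsymbol\omega_d.\tag{5}$$

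*2) Attitude tracking controller:* The control moment is

$$\mathbf u=\boldsymbol\omega\times\mathbf J\boldsymbol\omega-\mathbf J\Big(\frac{k_R}{k_\omega}\dot{\mathbf e}_R+\mathbf a_d+\eta\mathbf s_R\Big),\tag{6}$$

where $\mathbf s_R=k_R\mathbf e_R+k_\omega\mathbf e_\omega$ and $\mathbf a_d=S(\boldsymbol\omega)\mathbf Q^T\boldsymbol\omega_d-\mathbf Q^T\dot{\boldsymbol\omega}_d$.

A level $\psi>0$ is called *admissible* if

$$\psi<\min\{2,\;1+\eta k_\omega^2/k_R\}\ \text{ for (3)},\qquad \psi\le2\ \text{ for (4)}.\tag{7}$$

Every $\psi\le1$ is admissible for all gains. Every $\psi<2$ is admissible when $\eta\ge k_R/k_\omega^2$. The initial conditions considered are

$$\Psi(0)<\psi,\qquad\|\mathbf e_\omega(0)\|^2<2\eta k_R\big(\psi-\Psi(0)\big).\tag{8}$$

**Proposition 3.** Let $\psi$ be admissible and $\mathbf z_R=[\mathbf e_R;\mathbf e_\omega]$. There are $C,\mu,\tau>0$, depending only on $\eta,k_R,k_\omega,\psi$, such that every solution of (2), (6) satisfying (8) exists for all $t\ge0$ and obeys

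$$\|\mathbf z_R(t)\|\le Ce^{-\tau t}\|\mathbf z_R(0)\|,\qquad \Psi(t)<\min\{\psi,\mu e^{-\tau t}\}.\tag{9}$$

**Proof.** See Appendix B.

Proposition 3 of [1] assumes $\eta>k_R/k_\omega^2$ and (8) with $\psi=2$. The inequalities in (8) are strict, so they also hold for some $\psi<2$, which is admissible. That result therefore follows.

### B. Position Control Mode (PCM)

*1) Position tracking errors:* For a command $\mathbf x_d$, let $\mathbf e_x=\mathbf x-\mathbf x_d$ and $\mathbf e_v=\mathbf v-\dot{\mathbf x}_d$. The position surface and the requested force are

$$\mathbf s_x=k_x\mathbf e_x+k_v\mathbf e_v,\qquad \mathbf U=mg\mathbf E_3+m\ddot{\mathbf x}_d-m\frac{k_x}{k_v}\mathbf e_v-a\mathbf s_x.\tag{10}$$

Given a heading command $\mathbf e_{1_d}(t)\in\mathrm S^2$, let $\mathbf e_{1_h}$ be its normalized projection on the plane orthogonal to $\mathbf U$. The commanded attitude is

$$\mathbf R_x=[\mathbf e_{1_h},\ \mathbf e_{3_x}\times\mathbf e_{1_h},\ \mathbf e_{3_x}],\qquad \mathbf e_{3_x}=\mathbf U/\|\mathbf U\|.\tag{11}$$

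It is defined where $\mathbf U\times\mathbf e_{1_d}\ne\mathbf 0$. In [1] this is assumed to hold throughout the motion.

*2) Position tracking controller:* The moment is (6) with $\mathbf R_d=\mathbf R_x$ and $\boldsymbol\omega_d=\boldsymbol\omega_x=S^{-1}(\mathbf R_x^T\dot{\mathbf R}_x)$. The thrust is

$$f=\mathbf U^T\mathbf R\mathbf e_3.\tag{12}$$

The command is required to satisfy, for some constant $B$,

$$\|mg\mathbf E_3+m\ddot{\mathbf x}_d\|\le B.\tag{13}$$

By (1) and (12), $\boldsymbol\omega_x$ is a function of $(t,\mathbf x,\mathbf v,\mathbf R)$, and $\dot{\boldsymbol\omega}_x$ depends in addition only on $\boldsymbol\omega$. The closed loop is thus a smooth differential equation on the set where $\mathbf U\times\mathbf e_{1_d}\ne\mathbf 0$ and $\Psi<2$. Let $[0,T)$ be the maximal interval of a solution in this set, and let $\mathbf z=[\mathbf e_x;\mathbf e_v;\mathbf e_R;\mathbf e_\omega]$.

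**Proposition 4.** Let $\psi$ be admissible and let (13) hold. There are $C,\tau>0$, depending only on the gains, $m$, $B$ and $\psi$, such that every closed loop solution satisfying (8) obeys

$$\Psi(t)<\psi,\qquad\|\mathbf z(t)\|\le Ce^{-\tau t}\|\mathbf z(0)\|,\qquad 0\le t<T.\tag{14}$$

No bound on $\mathbf e_x(0)$ or $\mathbf e_v(0)$ is required. Moreover $T=\infty$, unless $\mathbf U\times\mathbf e_{1_d}$ tends to zero at a finite time, which is the case excluded in [1].

**Proof.** See Appendix C.

Proposition 4 of [1] and its two variants with bounded initial position or velocity error all assume (8) at a level $\psi_p<1$. Such a level is always admissible. Hence all three regions of attraction are covered, without their further conditions on the gains and on $\theta_{max}$.

**Proposition 5.** Let (13) hold and, if the set (3) is used, let $\eta\ge k_R/k_\omega^2$. Then every closed loop solution with

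$$\Psi(0)<2,\qquad\|\mathbf e_\omega(0)\|^2<2\eta k_R\big(2-\Psi(0)\big)\tag{15}$$

satisfies (8), and hence (14), for some admissible $\psi<2$. The rate $\tau$ can be chosen independently of $\psi$.

**Proof.** The first claim holds because (15) is strict. For the second, let $C_1\ge1$ and $\tau_1$ be the constants of Proposition 4 at level $1$. By (9), condition (8) holds at level $1$ from some time $t^*$ on, where $t^*$ depends only on the gains and $\psi$. Using (14) up to $t^*$ and restarting there gives $\|\mathbf z(t)\|\le CC_1e^{-\tau_1(t-t^*)}\|\mathbf z(0)\|$ on $[0,T)$. ∎

This contains Proposition 5 of [1], which inherits the inequality $\eta>k_R/k_\omega^2$ from Proposition 3 of [1].

## IV. Results

### A. Comparison with earlier proofs

Table I compares the tools used. References [8] and [9] treat other moment laws, so neither implies the propositions above.

**Table I. Tools used in the stability proofs.**

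| Proof | Auxiliary matrices | Treatment of the coupling |
|---|---|---|
| [1] | Eight, $2\times2$ | Gain inequalities for small attitude errors, and a second argument, quoted from earlier work, for large ones |
| [8, Thm. 11] | Five, $6\times6$, with two weights to be chosen | A Bernoulli differential inequality with time-varying coefficients |
| [9, Thm. 2] | None | Comparison lemmas for Dini derivatives, with the velocity error assumed bounded |
| This note | None | The computation (24), with no prior bound on the position or velocity error |

The earlier proofs analyze the two loops separately, whereas Proposition 2 serves for both here. The only decay estimate that is integrated has the form $\dot y\le-\nu y$ with constant $\nu$. The resulting constant $C$ is crude and is not intended for gain tuning.

The proof also avoids a faulty step. Appendix C of [1] bounds the sine of the angle between $\mathbf R\mathbf e_3$ and $\mathbf R_x\mathbf e_3$ by $\|\mathbf e_R\|$. For the set (4) and a small roll error $\phi$, these quantities are $\sin\phi$ and $\sin(\phi/2)$, so the bound fails. Proposition 1(ii) replaces it for both sets.

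### B. Necessity of the remaining gain condition

Consider the set (3) with $\eta<k_R/k_\omega^2$, and put $\alpha=k_R/k_\omega$ and $\beta=\eta k_\omega$, so that $\beta<\alpha$. At hover with $\mathbf R_x=\mathbf I$, a pure yaw error $\phi$ leaves $\mathbf e_x=\mathbf e_v=\mathbf 0$ and obeys

$$\ddot\phi+(\beta+\alpha\cos\phi)\dot\phi+\alpha\beta\sin\phi=0.$$

The equilibrium $\phi=\pi$ is a saddle with eigenvalues $\alpha$ and $-\beta$. On its stable manifold, with $\delta=\pi-\phi$, one has $\dot\phi^2=\beta^2\delta^2(1+o(1))$, while $2\eta k_R(2-\Psi)=\alpha\beta\delta^2(1+o(1))$. For small $\delta>0$ these solutions satisfy (15), yet they converge to a 180° error. The gain condition of Proposition 5 therefore cannot be weakened.

## V. Conclusion and Future Work

The stability results of [1] were derived from one estimate for a surface-based loop and one exponentially weighted Lyapunov function. Disturbances, motor saturation and conditions that keep the command (11) well defined were not addressed. They are natural subjects for further work, as are sharper transient bounds.

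## Appendix A

Proposition 1 collects the needed properties of the attitude errors. They are essentially known [2], [3], and are proved here for completeness.

**Proposition 1.** Let $\psi$ be admissible. Put $M=1/(2-\psi)$ and $\ell=\max\{0,\psi-1\}$ for (3), and put $M=2$ and $\ell=0$ for (4). Wherever $\Psi<\psi$:

(i) $\dot\Psi=\mathbf e_R^T\mathbf e_\omega$, $\ 0\le\Psi\le M\|\mathbf e_R\|^2$, and $\mathbf e_\omega^T\dot{\mathbf e}_R\ge-\ell\|\mathbf e_\omega\|^2$;

(ii) $\|\mathbf e_R\|\le1$ and $\|\mathbf Q\mathbf e_3-\mathbf e_3\|^2\le4\Psi$.

**Proof of Proposition 1.** By (2) and (5), $\dot{\mathbf Q}=\mathbf QS(\boldsymbol\omega)-S(\boldsymbol\omega_d)\mathbf Q=\mathbf QS(\mathbf e_\omega)$. Let $(q_0,\mathbf q)$ be the unit quaternion of $\mathbf Q$ with $q_0>0$. The standard formulas are

$$\mathbf Q=\mathbf I+2q_0S(\mathbf q)+2S(\mathbf q)^2,\qquad \dot q_0=-\tfrac12\mathbf q^T\mathbf e_\omega,\qquad \dot{\mathbf q}=\tfrac12(q_0\mathbf e_\omega+\mathbf q\times\mathbf e_\omega).\tag{16}$$

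In particular, $\operatorname{tr}\mathbf Q=4q_0^2-1$ and $\mathbf Q-\mathbf Q^T=4q_0S(\mathbf q)$.

For (3), $\Psi=2-2q_0^2=2\|\mathbf q\|^2$ and $\mathbf e_R=2q_0\mathbf q$. Thus $\|\mathbf e_R\|^2=\Psi(2-\Psi)\le1$, and

$$\mathbf e_\omega^T\dot{\mathbf e}_R=q_0^2\|\mathbf e_\omega\|^2-(\mathbf q^T\mathbf e_\omega)^2\ge(1-\Psi)\|\mathbf e_\omega\|^2.$$

For (4), $\Psi=2-2q_0$ and $\mathbf e_R=\mathbf q$. Thus $\|\mathbf e_R\|^2=1-q_0^2$ lies between $\Psi/2$ and $\min\{1,\Psi\}$, and $\mathbf e_\omega^T\dot{\mathbf e}_R=\tfrac12q_0\|\mathbf e_\omega\|^2\ge0$.

In both cases the formula for $\dot q_0$ gives $\dot\Psi=\mathbf e_R^T\mathbf e_\omega$, and $\|\mathbf q\|^2\le\Psi$. Finally, (16) gives $\|\mathbf Q\mathbf e_3-\mathbf e_3\|=2\|\mathbf q\times\mathbf e_3\|\le2\|\mathbf q\|$. ∎

The next estimate is the one shared by the two loops.

**Proposition 2.** Let $\alpha,\beta,M>0$ and $\ell\ge0$, with $b=\beta-\alpha\ell>0$. Suppose that $\mathbf e(t),\mathbf w(t)\in\mathbb R^3$ and $\Phi(t)\in\mathbb R$ are differentiable and, with $\mathbf s=\mathbf w+\alpha\mathbf e$,

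$$\dot{\mathbf s}=-\beta\mathbf s+\mathbf d,\qquad \dot\Phi=\mathbf e^T\mathbf w,\qquad 0\le\Phi\le M\|\mathbf e\|^2,\qquad \mathbf w^T\dot{\mathbf e}\ge-\ell\|\mathbf w\|^2.\tag{17}$$

Define $H=\|\mathbf w\|^2+2\alpha\beta\Phi$, $\ F=H+\|\mathbf s\|^2$ and $\gamma=b/(1+4\beta M/\alpha)$. Then

$$\dot H\le2\mathbf w^T\mathbf d,\qquad \dot F\le-\gamma F+\frac2b\|\mathbf d\|^2.\tag{18}$$

Also, $F$ is *comparable* to $\|\mathbf e\|^2+\|\mathbf w\|^2$: it lies between two positive multiples of this quantity, which depend only on $\alpha,\beta,M$.

**Proof of Proposition 2.** Let $N=\|\mathbf w\|^2+\|\mathbf s\|^2$, a positive definite quadratic form in $(\mathbf e,\mathbf w)$. Since $\alpha^2\|\mathbf e\|^2=\|\mathbf s-\mathbf w\|^2\le2N$,

$$N\le F\le(1+4\beta M/\alpha)N.\tag{19}$$

This proves comparability. From $\dot{\mathbf w}=-\beta\mathbf w-\alpha\beta\mathbf e-\alpha\dot{\mathbf e}+\mathbf d$ and $b\le\beta$,

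$$\dot H\le-2b\|\mathbf w\|^2+2\mathbf w^T\mathbf d,\qquad \tfrac{d}{dt}\|\mathbf s\|^2\le-2b\|\mathbf s\|^2+2\mathbf s^T\mathbf d.$$

Add these, and apply $2\mathbf y^T\mathbf d\le b\|\mathbf y\|^2+\|\mathbf d\|^2/b$ to $\mathbf y=\mathbf w$ and $\mathbf y=\mathbf s$. The result is $\dot F\le-bN+2\|\mathbf d\|^2/b$, and (19) completes the proof. ∎

## Appendix B

**Proof of Proposition 3.**

(a) *Surface dynamics:* Since $\dot{\mathbf Q}=\mathbf QS(\mathbf e_\omega)$, differentiating (5) gives $\dot{\mathbf e}_\omega=\dot{\boldsymbol\omega}+\mathbf a_d$. Substituting (2) and (6) yields $\dot{\mathbf s}_R=-\eta k_\omega\mathbf s_R$. By Proposition 1(i), as long as $\Psi<\psi$, Proposition 2 applies with

$$(\mathbf e,\mathbf w,\Phi,\mathbf d)=(\mathbf e_R,\mathbf e_\omega,\Psi,\mathbf 0),\qquad \alpha_R=k_R/k_\omega,\qquad \beta_R=\eta k_\omega.$$

Here $b>0$ follows from (7). Denote the resulting quantities by $H_R$, $F_R$ and $\gamma_R$. In particular, $H_R=\|\mathbf e_\omega\|^2+2\eta k_R\Psi$.

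(b) *Boundedness of $\Psi$:* Condition (8) says that $H_R(0)<2\eta k_R\psi$. While $\Psi<\psi$, (18) gives $\dot H_R\le0$, so $\Psi\le H_R(0)/(2\eta k_R)<\psi$. By continuity, $\Psi$ never reaches $\psi$.

(c) *Exponential stability:* By (18), step (b) and $\|\mathbf e_R\|\le1$,

$$\dot F_R\le-\gamma_RF_R,\qquad 2\eta k_R\Psi\le F_R\le3H_R+2\alpha_R^2<\bar F:=12\eta k_R+2\alpha_R^2.\tag{20}$$

Thus $F_R(t)\le F_R(0)e^{-\gamma_Rt}$. Comparability gives (9) with $\tau=\gamma_R/2$ and $\mu=\bar F/(2\eta k_R)$. Since $\mathbf e_\omega$ is bounded and $\Psi$ stays away from $2$, the solution exists for all $t\ge0$. ∎

## Appendix C

**Proof of Proposition 4.** Along a solution, $\mathbf R_x(t)$ is a smooth attitude command on $[0,T)$. The estimates of Appendix B therefore hold on that interval, including $\Psi<\psi$ and (20).

(a) *Position error dynamics:* Put $\alpha_x=k_x/k_v$, $\beta_x=ak_v/m$ and $\mathbf s=\mathbf s_x/k_v=\mathbf e_v+\alpha_x\mathbf e_x$. By (1) and (10),

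$$\dot{\mathbf s}=-\beta_x\mathbf s+\mathbf d,\qquad \mathbf d=(f\mathbf R\mathbf e_3-\mathbf U)/m.$$

Proposition 2 applies with $(\mathbf e,\mathbf w,\Phi)=(\mathbf e_x,\mathbf e_v,\tfrac12\|\mathbf e_x\|^2)$, $M=\tfrac12$ and $\ell=0$. It provides $F_x$ and $\gamma_x$ with

$$\dot F_x\le-\gamma_xF_x+\frac2{\beta_x}\|\mathbf d\|^2.\tag{21}$$

(b) *Bound on the coupling:* By (12), $f\mathbf R\mathbf e_3$ is the multiple of $\mathbf R\mathbf e_3$ nearest to $\mathbf U=\|\mathbf U\|\mathbf R_x\mathbf e_3$. It is therefore at least as near as $\|\mathbf U\|\mathbf R\mathbf e_3$, and Proposition 1(ii) gives

$$m^2\|\mathbf d\|^2\le\|\mathbf U\|^2\,\|\mathbf Q\mathbf e_3-\mathbf e_3\|^2\le4\Psi\|\mathbf U\|^2.$$

Next, $\mathbf U/m=(g\mathbf E_3+\ddot{\mathbf x}_d)-\alpha_x\mathbf e_v-\beta_x\mathbf s$. By (13), (19) and the Cauchy–Schwarz inequality,

$$\|\mathbf U\|^2/m^2\le\Lambda(1+F_x),\qquad \Lambda=B^2/m^2+\alpha_x^2+\beta_x^2.$$

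Since $\Psi\le F_R/(2\eta k_R)$, inequality (21) becomes

$$\dot F_x\le-\gamma_xF_x+LF_R(1+F_x),\qquad L=\frac{4\Lambda}{\beta_x\eta k_R}.\tag{22}$$

(c) *Lyapunov function for the complete system:* Define

$$V=(F_x+KF_R)\,e^{KF_R},\qquad K=2L/\gamma_R.\tag{23}$$

By (20), $K\dot F_R\le-2LF_R\le0$. Together with (22), this gives

$$\begin{aligned}
e^{-KF_R}\dot V&=\dot F_x+(1+F_x+KF_R)\,K\dot F_R\\
&\le-\gamma_xF_x+LF_R(1+F_x)-2LF_R(1+F_x)\\
&\le-\gamma_xF_x-\tfrac12\gamma_RKF_R.
\end{aligned}\tag{24}$$

Hence $\dot V\le-\nu V$ with $\nu=\min\{\gamma_x,\gamma_R/2\}$.

(d) *Exponential stability:* By (20), $1\le e^{KF_R}\le e^{K\bar F}$. So $V$ is comparable to $\|\mathbf z\|^2$, with constants that depend only on the gains, $m$, $B$ and $\psi$. The bound $V(t)\le V(0)e^{-\nu t}$ is then (14), with $\tau=\nu/2$.

(e) *Continuation:* Suppose $T<\infty$. By (14) and (1), $\dot{\mathbf e}_x$ and $\dot{\mathbf e}_v$ are bounded, so $\mathbf U\times\mathbf e_{1_d}$ has a limit at $T$. If the limit is nonzero, then $\boldsymbol\omega_x$ is bounded on $[0,T)$, and hence so is $\boldsymbol\omega$. Since $\Psi$ stays away from $2$, the solution remains in a compact subset of the domain of the closed loop and extends past $T$. This is a contradiction, so the limit is zero. ∎
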